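# On the Exact Complexity of Short Conclusive Samples for Regular Tree Languages

Claude

*Autonomous unpublished manuscript*

A learner who may answer only once has to wait until the data have excluded every language but one. A finite sample that achieves this is a *definite finite tell-tale set* (DFTT, see Lange & Zeugmann, 1992; Mukouchi, 1992). In epistemic terms, it is a collection of true announcements after which a single possible world remains. A teacher who selects such a sample may want it to be *minimal*, so that no element can be dropped, or of *minimal size*, so that no smaller sample works.

These two aims were compared by Gierasimczuk (2010, Chapter 6) and Gierasimczuk & de Jongh (2013). For finite classes of explicitly listed finite sets, they show that a minimal DFTT can be found in polynomial time, while the minimal-size problem is NP-complete. They conclude that optimal teaching is potentially harder than irredundant teaching. For explicit lists this conclusion has to rest on P ≠ NP. The gap is also a mild one, since the problem is a form of set cover, and the greedy method comes within a logarithmic factor of the optimum.

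We will show that for languages given by tree automata the gap can be determined exactly, without any complexity assumption. Consider a target language and a fixed number $m$ of rivals. Each is a regular tree language, given by automata of size at most $n$ for the language and for its complement. Say that a problem *has exponent* $h$ if a deterministic random-access machine can solve it in time $O(n^h)$, and none can solve it in time $O(n^{h-\varepsilon})$ for any $\varepsilon>0$. In this setting:

1. checking finite identifiability has exponent $2$;
2. a minimal DFTT can be found in time $O(n^3)$, whatever $m$ is;
3. for $1\le\rho<m$, finding a DFTT of at most $\rho$ times the minimal size has exponent
$$\left\lceil \frac{m}{\lfloor\rho\rfloor}\right\rceil+1 .$$

The last lower bound is not caused by the length of the output, since it holds already for estimating the size of the sample. It follows that, when $m$ is part of the input, no deterministic polynomial-time teacher achieves a ratio $o(m)$ on such classes. An arbitrary minimal DFTT has ratio at most $m$. So its guarantee can be improved in polynomial time by a constant factor and no more.

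Statement 3 is an instance of our main theorem. It gives the exponent of *every* task whose acceptable answers depend only on which groups of rivals can be eliminated by a single datum. If inspecting groups of up to $k\ge2$ rivals suffices for the task, and inspecting groups of up to $k-1$ does not, then the exponent is $k+1$. Our unconditional bounds use infinite languages. For finite sets of words given by deterministic automata, we obtain statement 3 under the Strong Exponential Time Hypothesis.

Several lines of earlier work are relevant. The connection between teaching and set cover appears in Goldman & Kearns (1995), and for explicit lists the logarithmic ratio is optimal unless P = NP (Dinur & Steurer, 2014). Intersection of tree automata is EXPTIME-complete (see Seidl, 1994), and for $k$ automata it needs time $n^{ck}$ for some constant $c>0$ (Swernofsky & Wehar, 2015). The method of deriving such bounds from a time hierarchy goes back to Adachi et al. (1984). Balasubramanian & Majumdar (2026) recently excluded time $O(n^{2k-\varepsilon})$ on multitape Turing machines for intersecting a pushdown automaton with $k-1$ finite automata. These results on automata concern exact answers. As to approximation, Condon et al. (1995) proved it PSPACE-hard to approximate, within some polynomial factor, the largest number of word automata that accept a common word. Lower bounds for approximation within polynomial time, such as those of Abboud et al. (2017), rest on unproved hypotheses. None of these results gives an unconditional, exact trade-off between time and accuracy.

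Our proof borrows two ideas. One is the simulation of random-access memory by cyclic circuits, due to Heath et al. (2023) and Heath (2023). The other is the threshold property of Chinese remainders, familiar from secret sharing (Mignotte, 1983).

We proceed as follows. After fixing the setting and treating minimal DFTTs, we introduce the *locality* of a task and state the main theorem. We then compute the locality of the minimal-size problem and its approximations. The two sections after that prove the lower bound, first by turning a computation into equations over sets of numbers, and then by distributing these equations over the languages of a class. Finally we return to finite classes of finite sets.

## 1 Basic Definitions and Minimal Tell-Tales

Our universe $U$ consists of the finite trees built from a constant $\mathsf e$, unary symbols $\mathsf a,\mathsf b$, and a binary symbol $\mathsf f$. Trees without $\mathsf f$ are identified with words over $\{\mathsf a,\mathsf b\}$. We consider classes $\mathcal C=\{S_0,\dots,S_m\}$ of distinct nonempty subsets of $U$. The language $S_0$ is the *target*. The others, indexed by $[m]=\{1,\dots,m\}$, are its *rivals*.

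**Definition 1.1** (cf. Gierasimczuk, 2010). *The* eliminative power *of $x\in S_0$ is $El(x)=\{j\in[m]\mid x\notin S_j\}$. A finite $D\subseteq S_0$ is a* DFTT *if the sets $El(x)$, for $x\in D$, cover $[m]$. It is* minimal *if no proper subset is a DFTT, and* minimal-size *if no DFTT has fewer elements.*

By the characterization of Mukouchi (1992), a finite class is finitely identifiable iff none of its languages is included in another.

**Definition 1.2.** *A* tree automaton *consists of finitely many states, one of them initial, and rules of the forms*
$$q\to\mathsf e,\qquad q\to\mathsf a(q'),\qquad q\to\mathsf b(q'),\qquad q\to\mathsf f(q',q'').$$
*Its language is the set of trees derivable from the initial state, and its* size *is the number of states and rules. It is* deterministic *if it has at most one rule for each state and symbol. A* presentation *of $\mathcal C$ of size $n$ gives, for every $j$, automata of size at most $n$ for $S_j$ and for $U-S_j$.*

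Every finite class of regular tree languages has a presentation. We include the complements because otherwise even the inclusion test would be intractable.

For deterministic automata the complement comes at linear cost. Take a state $\top$ deriving all trees, and a state $\bar q$ for each $q$. If $q$ has no rule for a symbol, let $\bar q$ produce that symbol with $\top$ at all children. If $q$ has a rule for a unary or binary symbol, let $\bar q$ produce the symbol with the barred state at any one child and $\top$ at the other, if there is one. Then $\bar q$ derives exactly the trees that $q$ does not.

Samples are written as lists of trees, and a tree is written as a directed acyclic graph in which equal subtrees may be shared. We use three standard facts (see Comon et al., 2007):

1. for fixed $h$, an automaton for the intersection of $h$ languages, each given by an automaton of size $n$, can be built in time $O(n^h)$;
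2. in linear time one can test an automaton for emptiness and, if it is nonempty, produce a member of its language;
3. membership of a tree written with $p$ nodes can be tested in time $O(pn)$.

Throughout, an *algorithm* is a deterministic word RAM. It has a fixed program, finitely many registers, a read-only input, and a memory that is initially zero. Its instructions are the usual arithmetic and bitwise operations, tests, and indirect loads and stores. The word length is logarithmic in the input length, with a constant factor that is part of the algorithm. Multitape Turing machines and logarithmic-cost RAMs are simulated in this model with polylogarithmic overhead, so our lower bounds apply to them too.

The easy tasks of the explicit setting remain easy. A learner can answer at the first moment at which the data contain a DFTT, at the cost of $m+1$ membership tests per datum. For the teacher we have the following.

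**Proposition 1.3.** *Given a presentation of size $n$, finite identifiability can be checked in time $O(m^2n^2)$. If it holds, a minimal DFTT can be found in time $O(m^2n^3)$.*

*Proof.* Test $S_i\cap(U-S_j)$ for emptiness for all $i\ne j$. If all these sets are nonempty, we obtain trees $x_j\in S_0-S_j$, each written with $O(n^2)$ nodes, which together form a DFTT. Compute the sets $El(x_j)$ by $m^2$ membership tests. Then, as in Gierasimczuk (2010, Theorem 6.3.6), go through the list and delete each entry whose removal leaves a cover of $[m]$. □

## 2 Eliminative Power and Locality

From now on, except where finite identifiability is itself the question, the input is a presentation of a finitely identifiable class. Although the target may be infinite, the information needed to plan a short sample is finite.

**Definition 2.1.** *A* profile *is a family $\Delta$ of subsets of $[m]$ that is closed under subsets and contains all singletons. Its $k$-*skeleton*, for $k\ge1$, is the profile $\Delta^{(k)}=\{F\in\Delta\mid |F|\le k\}$. We write $\tau(\Delta)$ for the least number of members of $\Delta$ that cover $[m]$. The profile of $\mathcal C$ is*
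$$\Delta_{\mathcal C}=\{F\subseteq[m]\mid F\subseteq El(x)\text{ for some }x\in S_0\}.$$

Thus $\tau(\Delta_{\mathcal C})$ is the cardinality of a minimal-size DFTT.

**Example 2.2.** *Let $m=4$, and let $S_0$ have six elements, one eliminating each pair of rivals. A minimal-size DFTT has two elements. Now add to $S_0$ an element that belongs to no rival. The minimal size drops to one, while the $2$-skeleton stays the same. So a teacher who only asks which pairs can be eliminated together does not notice the change.*

**Definition 2.3.** *A* task *$\mathcal R$ for $m$ rivals assigns to each profile $\Delta$ a nonempty finite set $\mathcal R(\Delta)$ of acceptable answers. An algorithm* solves *$\mathcal R$ if, given a presentation of $\mathcal C$, it outputs an element of $\mathcal R(\Delta_{\mathcal C})$.*

*The task is $k$-*local *if every collection of profiles with the same $k$-skeleton has a common acceptable answer. Its* locality *is the least such $k\ge1$.*

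The locality is at most $m$. It equals $1$ exactly when some answer is always acceptable, in which case there is nothing to compute. Locality is a purely combinatorial notion, but it determines the running time.

**Theorem 2.4.** *Fix $m$ and a task $\mathcal R$ for $m$ rivals, of locality $k\ge2$. On presentations of size $n$ of classes of regular tree languages:*

1. *$\mathcal R$ can be solved in time $O(n^{k+1})$;*
2. *no deterministic algorithm solves $\mathcal R$ in time $O(n^{k+1-\varepsilon})$, for any $\varepsilon>0$.*

*The second statement holds even if the automata for $S_0$ and for $U-S_1,\dots,U-S_m$ are deterministic.*

*Proof of 1.* A set $F$ belongs to $\Delta_{\mathcal C}$ iff $S_0\cap\bigcap_{j\in F}(U-S_j)\neq\emptyset$. For $|F|\le k$ this can be tested in time $O(n^{k+1})$. So we compute the $k$-skeleton, and look up in a fixed table an answer acceptable for all profiles with that skeleton. □

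Statement 2 will be proved in Section 5. Let us first see what it says about teaching.

## 3 Minimal-Size Definite Finite Tell-Tales

We start with an approximate version of the Minimal-Size DFTT Problem, for fixed integers $1\le d\le d'<m$.

**Definition 3.1** ($(d,d')$-DFTT Problem).

**Instance:** *A presentation of a finitely identifiable class with $m$ rivals.*

**Question:** *Does the target have a DFTT of size at most $d$, or do all its DFTTs have size greater than $d'$? If neither holds, both answers are acceptable.*

To compute its locality we need to know how much is lost by using only small groups of rivals.

**Proposition 3.2.** *Let $1\le d\le m$ and $k\ge1$. If $\tau(\Delta)\le d$, then*
$$\tau(\Delta^{(k)})\le d+\left\lfloor\frac{m-d}{k}\right\rfloor .$$
*Equality holds for some profile with $\tau(\Delta)=d$.*

*Proof.* Since $\Delta$ is closed under subsets, we can partition $[m]$ into exactly $d$ nonempty members of $\Delta$, of sizes $m_1,\dots,m_d$. The $i$-th of them splits into $1+\lfloor(m_i-1)/k\rfloor$ sets of size at most $k$. Summing over $i$ gives the inequality.

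For equality, let $\Delta$ consist of all subsets of $[m-d+1]$ and the remaining $d-1$ singletons. □

**Theorem 3.3.** *For fixed $m$, presentations of regular tree languages, and deterministic algorithms:*

1. *the $(d,d')$-DFTT Problem has exponent $\left\lceil\frac{m-d+1}{d'-d+1}\right\rceil+1$;*
2. *for $1\le\rho<m$, finding a DFTT of size at most $\rho\,\tau(\Delta_{\mathcal C})$ has exponent $\lceil m/\lfloor\rho\rfloor\rceil+1$, and so has finding an integer between $\tau(\Delta_{\mathcal C})$ and $\rho\,\tau(\Delta_{\mathcal C})$.*

*Proof.* 1. Suppose that $d+\lfloor(m-d)/k\rfloor\le d'$. Then we may answer "at most $d$" exactly when $\tau(\Delta^{(k)})\le d'$. This is acceptable by Proposition 3.2 and the inequality $\tau(\Delta)\le\tau(\Delta^{(k)})$.

Suppose instead that $d+\lfloor(m-d)/k\rfloor>d'$. Then the extremal profile of Proposition 3.2 and its $k$-skeleton require opposite answers, although they have the same $k$-skeleton.

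Hence the problem is $k$-local iff $m-d<k(d'-d+1)$. Its locality is therefore $\lceil(m-d+1)/(d'-d+1)\rceil$, which is at least $2$, and Theorem 2.4 applies.

2\. An algorithm for either problem solves the $(1,\lfloor\rho\rfloor)$-DFTT Problem, which gives the lower bound. For the upper bound, put $k=\lceil m/\lfloor\rho\rfloor\rceil$ and compute the $k$-skeleton, with a witnessing tree for each of its members. Output the witnesses of a smallest cover. Every member of $\Delta_{\mathcal C}$ splits into at most $\lceil m/k\rceil\le\rho$ members of the skeleton, so the sample has size at most $\rho\,\tau(\Delta_{\mathcal C})$. □

Table 1 shows the trade-off for twelve rivals.

| permitted ratio $\rho$ | exponent |
|---|---|
| $1\le\rho<2$ | $13$ |
| $2\le\rho<3$ | $7$ |
| $3\le\rho<4$ | $5$ |
| $4\le\rho<6$ | $4$ |
| $6\le\rho<12$ | $3$ |

Table 1: The cost of approximating a minimal-size DFTT for $m=12$

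Let us now allow the number of rivals to vary.

**Corollary 3.4.** *If a deterministic polynomial-time algorithm approximates the minimal size of a DFTT within a factor $\rho(m)$ on all presentations, then $\rho(m)=\Omega(m)$. For every fixed $k$, a DFTT within a factor $m/k+k-1$ of the minimal size can be found in polynomial time.*

*Proof.* There is a $c\ge1$ such that, for each fixed $m$, the algorithm runs in time $O(n^c)$. By Theorem 3.3, either $\rho(m)\ge m$ or $\lceil m/\lfloor\rho(m)\rfloor\rceil+1\le c$. In both cases $\rho(m)\ge m/c$.

For the second claim, compute the $k$-skeleton and choose a maximal family of disjoint members of size $k$. Their witnesses are at most $m/k$ data. No datum eliminates $k$ of the remaining rivals, so there are at most $(k-1)\tau(\Delta_{\mathcal C})$ of them. Eliminate these one at a time. □

One might hope that a small step beyond minimality is still cheap. Call a minimal DFTT *exchange-minimal* if replacing two of its elements by a single element of $S_0$ never yields a DFTT. For explicit lists, such a sample can be found in polynomial time by repeated improvement.

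We also consider the *strict preset learner* of Gierasimczuk & de Jongh, which stores all minimal DFTTs. Here there may be infinitely many of them, but they have only boundedly many *types* $\{El(x)\mid x\in D\}$.

**Corollary 3.5.** *In the setting of Theorem 3.3, with $m\ge2$, each of the following has exponent $m+1$: finding a minimal-size DFTT, finding an exchange-minimal DFTT, and listing the types of all minimal DFTTs.*

*Proof.* If a singleton DFTT exists, every exchange-minimal DFTT is a singleton. So each of the three outputs settles the $(1,1)$-DFTT Problem, which has exponent $m+1$.

Conversely, for each $F\subseteq[m]$, one intersection of $m+1$ automata finds an $x\in S_0$ with $El(x)=F$, if there is one. From these witnesses we obtain all the types, and a minimal-size DFTT. The latter is exchange-minimal. □

## 4 Computations and Shift Systems

We now turn to the lower bound. In this section $\ell$ is the length of a binary input $\sigma$, and $\tilde O$ hides factors polynomial in $\log\ell$. We will express a computation by equations over sets of numbers, of the kind studied by Jeż & Okhotin (2011).

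**Definition 4.1.** *A* shift system *has finitely many variables, one of them distinguished. Each variable $X$ has exactly one equation, of one of the forms*
$$X=\{0\},\qquad X=Y+u\ \ (u\in\mathbb Z),\qquad X=Y\cup Z,\qquad X=Y\cap Z .$$
*The system* accepts modulo $M$ *if, in its least solution in subsets of $\mathbb Z/M\mathbb Z$, the distinguished variable contains $0$.*

Longer expressions built from these operations will serve as abbreviations, with one auxiliary variable per operation.

**Theorem 4.2.** *Let $c\ge1$, and let $P$ be an algorithm that decides a set of binary words in time $O(\ell^c)$. From $\sigma$ one can compute, in time $\tilde O(\ell)$, a number $N=\tilde O(\ell^c)$ and a shift system with $\tilde O(\ell)$ equations such that, for every $M\ge8N$, the system accepts modulo $M$ iff $P$ accepts $\sigma$.*

The modulus needs to be only slightly larger than the running time, and this will make the exponents exact. Moreover, every larger modulus gives the same verdict, and this will make the bounds hold for approximation.

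The proof follows the design of Heath et al. (2023) and Heath (2023). Memory is first made single-use by walking on a tree, and requests are then served by a network that routes them as they arrive. We give the construction in full, because we need all its connections to be shifts by constants.

### 4.1 Single-Use Memory

Let $w=O(\log\ell)$ be the word length of $P$. Place its memory cells at the leaves of a complete binary tree of depth $w$. Every node carries a $w$-bit label, initially zero.

A walker with an $O(w)$-bit state executes each instruction by a round trip from the root to the addressed leaf, or to leaf $0$ if no cell is addressed. In one step it reads and rewrites the current label, changes its state, and moves to a neighbour. After $P$ halts, it keeps making idle trips and retains the verdict in a fixed bit of its state. One step is computed by a Boolean circuit with $\sigma$ built in. This circuit can be constructed in time $\tilde O(\ell)$, since everything except the input look-up has polylogarithmic size.

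Choose $N=2^{s-1}=\tilde O(\ell^c)$ so that the verdict is reached during the steps $t=0,\dots,N-1$. Let $v_t$ be the node at which step $t$ is taken. The *record* $r_t$ is a string of $O(\log\ell)$ bits containing:

1. $t$, $v_t$ and $v_{t+1}$;
2. the state after step $t$, and the label written at $v_t$;
3. for each neighbour of $v_t$, the time of its last visit before $t$, or the mark "never".

For $N\le y<2N$, let $r_y$ be a blank record of zeros. For $t<N$, define the *address* $\alpha(t)$ to be the last time before $t$ at which $v_{t+1}$ was visited, and $N+t$ if there is no such time. It can be read off $r_t$.

**Proposition 4.3.** *The map $\alpha$ is injective. There is a circuit $G$, constructible in time $\tilde O(\ell)$, such that $r_{t+1}=G(r_t,r_{\alpha(t)})$ for all $t<N-1$.*

*Proof.* If $\alpha(t)\ge N$, then $t=\alpha(t)-N$. If $\alpha(t)=t'<N$, then $t+1$ is the time of the first return to $v_{t'}$ after $t'$. In both cases $\alpha(t)$ determines $t$.

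To obtain $r_{t+1}$ from $r_t$, we need the current label of $v_{t+1}$ and the last visits to its neighbours. The neighbour $v_t$ was last visited at time $t$. If $v_{t+1}$ is new, its label is zero and its other neighbours have never been visited. Otherwise, since leaving $v_{t+1}$ at time $\alpha(t)$, the walker has stayed in the component of the tree minus $v_{t+1}$ that contains $v_t$. So the label and the entries for the other neighbours are still as in $r_{\alpha(t)}$. It remains to apply the circuit for one step. □

### 4.2 Routing the Requests

The request made at time $t$ has to travel from position $t$ to position $\alpha(t)$, along a route that does not depend on later requests. For $0\le i\le s$, let $I_i(t)$ be the interval of $s$-bit numbers that share their $i$ leading bits with $\alpha(t)$. Put
$$\pi_i(t)=\min I_i(t)+|\{t'<t\mid I_i(t')=I_i(t)\}| .$$
Since $\alpha$ is injective, no interval receives more requests than it has elements. Hence $\pi_i(t)\in I_i(t)$, and each $\pi_i$ is injective. Also $\pi_0(t)=t$ and $\pi_s(t)=\alpha(t)$.

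For $i<s$, let $\beta_i(t)$ be the $(i+1)$-st leading bit of $\alpha(t)$. We pass from $\pi_{i,0}(t)=\pi_i(t)$ to $\pi_{i,s+1}(t)=\pi_{i+1}(t)$ through the positions
$$\pi_{i,j}(t)=2^s\beta_i(t)+2^j\left\lfloor\pi_i(t)/2^j\right\rfloor+\left(\pi_{i+1}(t)\bmod2^j\right),\qquad1\le j\le s .$$
In other words, the request changes to a track chosen by $\beta_i(t)$, and then corrects its bits from the lowest upwards. All positions lie in $W=\{0,\dots,4N-1\}$. Each *move* $\pi_{i,j+1}(t)-\pi_{i,j}(t)$ belongs to the set
$$V=\{\eta2^l+\eta'2^s\mid \eta,\eta'\in\{-1,0,1\},\ 0\le l<s\},$$
which has $O(s)$ elements, all of absolute value less than $4N$.

**Proposition 4.4.** *Every map $\pi_{i,j}$ is injective.*

*Proof.* We know this for $j=0$ and $j=s+1$. Let $1\le j\le s$, and assume that $\pi_{i,j}(t)=\pi_{i,j}(t')$ with $t<t'$. Then $\beta_i(t)=\beta_i(t')$.

Suppose that $j\ge s-i$. The numbers $\pi_i(t)$ and $\pi_{i+1}(t)$ share their $i$ leading bits, so $\pi_{i,j}(t)=2^s\beta_i(t)+\pi_{i+1}(t)$. The same holds for $t'$, which contradicts the injectivity of $\pi_{i+1}$.

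Suppose that $j<s-i$. Then $\pi_i(t)$ and $\pi_i(t')$ share their $s-j>i$ leading bits. Hence $I_i(t)=I_i(t')$ and $\pi_i(t')-\pi_i(t)<2^j$. Since $\beta_i(t)=\beta_i(t')$, also $I_{i+1}(t)=I_{i+1}(t')$. Now $\pi_i(t')-\pi_i(t)$ counts the times in $[t,t')$ whose address lies in $I_i(t)$, while $\pi_{i+1}(t')-\pi_{i+1}(t)$ counts those whose address lies in $I_{i+1}(t)$. Therefore
$$0<\pi_{i+1}(t')-\pi_{i+1}(t)<2^j .$$
But these two numbers are congruent modulo $2^j$ by assumption. Contradiction. □

For $i<s$, the *ticket* of request $t$ is $\kappa_i(t)=(\alpha(t),c_0,c_1)$, where
$$c_b=|\{t'\le t\mid I_i(t')=I_i(t)\text{ and }\beta_i(t')=b\}| .$$
We have $\pi_i(t)=\min I_i(t)+c_0+c_1-1$ and $\pi_{i+1}(t)=\min I_{i+1}(t)+c_{\beta_i(t)}-1$. So the ticket determines all moves of the request at level $i$.

We store this information in arrays indexed by $W$. Their *intended contents* are $\mathit{Rec}[y]=r_y$ for $y<2N$ and, for all $t<N$,
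$$\mathit{Adr}_i[\pi_i(t)]=\alpha(t),\qquad \mathit{Out}_{i,j}[\pi_{i,j}(t)]=\kappa_i(t),\qquad \mathit{Back}_{i,j}[\pi_{i,j}(t)]=r_{\alpha(t)} .$$
There is one more array, with $\mathit{Back}_{s,0}[\alpha(t)]=r_{\alpha(t)}$. All other cells are intended to be empty. By injectivity, no cell is assigned two contents.

Start with empty arrays, and apply the following rules for all $y\in W$, $0\le i<s$, $0\le j\le s$ and $u\in V$. A rule applies only when the cells it reads exist and are filled.

1. Set $\mathit{Rec}[0]:=r_0$. If $N\le y<2N$, fill $\mathit{Rec}[y]$ with the blank record.
2. If $y<N$, fill $\mathit{Adr}_0[y]$ with the address read off $\mathit{Rec}[y]$. For every $y$, fill $\mathit{Adr}_{i+1}[y]$ with the address on the ticket $\mathit{Out}_{i,s+1}[y]$.
3. Fill $\mathit{Out}_{i,0}[y]$ with the address $\mathit{Adr}_i[y]$ and two counters. To get the counters, start from $(0,0)$ if $2^{s-i}$ divides $y$, and from those in $\mathit{Out}_{i,0}[y-1]$ otherwise. Then increment the one selected by the $(i+1)$-st leading bit of the address.
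4. Set $\mathit{Out}_{i,j+1}[y]:=\mathit{Out}_{i,j}[y-u]$, if this ticket prescribes the move $u$ from stage $j$.
5. Set $\mathit{Back}_{s,0}[y]:=\mathit{Rec}[y]$, if $\mathit{Adr}_s[y]$ is filled. Set $\mathit{Back}_{i,s+1}[y]:=\mathit{Back}_{i+1,0}[y]$.
6. Set $\mathit{Back}_{i,j}[y]:=\mathit{Back}_{i,j+1}[y+u]$, if the ticket $\mathit{Out}_{i,j}[y]$ prescribes the move $u$ from stage $j$.
7. If $0<y<N$, set $\mathit{Rec}[y]:=G(\mathit{Rec}[y-1],\mathit{Back}_{0,0}[y-1])$.

**Proposition 4.5.** *The rules produce exactly the intended contents.*

*Proof.* We first check that intended contents yield only intended contents. For rules 1, 2 and 5 this is immediate from the definitions, and for rule 7 it is Proposition 4.3.

In rule 3 we have $y=\pi_i(t)$ for some $t$. If $2^{s-i}$ divides $y$, then $t$ is the first request to $I_i(t)$. Otherwise $y-1=\pi_i(t')$, where $t'$ is the preceding request to that interval. In both cases the rule computes $\kappa_i(t)$.

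In rules 4 and 6 the ticket is $\kappa_i(t)$ for some $t$, and it lies at $\pi_{i,j}(t)$. The condition on $u$ ensures that the position at stage $j+1$ is $\pi_{i,j+1}(t)$. So both cells belong to the same request, and the copied content is the intended one.

It remains to show that all intended contents appear. Assume inductively that $\mathit{Rec}[0],\dots,\mathit{Rec}[t]$ and all cells of the requests before $t$ are filled. Rules 2–4 then fill the cells of request $t$ in $\mathit{Adr}$ and $\mathit{Out}$, level by level. The cell $\mathit{Rec}[\alpha(t)]$ is filled, because $\alpha(t)<t$ or $\alpha(t)\ge N$. Rules 5 and 6 carry its content back to $\mathit{Back}_{0,0}[t]$. If $t+1<N$, rule 7 now fills $\mathit{Rec}[t+1]$. □

### 4.3 From Rules to Equations

*Proof of Theorem 4.2.* After separating cases we have $O(s^3)$ rules, each of the form
$$X[y]:=\varphi(y,Y[y+u],Z[y+u'])\quad\text{if }\chi(y,Y[y+u],Z[y+u'])=1,$$
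possibly reading fewer cells. Here $|u|,|u'|<4N$, and $\varphi,\chi$ are circuits of NAND gates that can be constructed in time $\tilde O(\ell)$.

Let $M\ge8N$, and view $W$ as a subset of $\mathbb Z/M\mathbb Z$. For $y,y'\in W$ and $|u|<4N$, the congruence $y+u\equiv y'$ implies $y+u=y'$. Thus a shift never confuses two cells.

The set $W$ is obtained from $\{0\}$ by applying $X\mapsto X\cup(X+2^l)$ for $l=0,\dots,s$. Replacing the $l$-th operation by $X\mapsto X+b2^l$ gives the set $W_{l,b}$ of positions whose $l$-th bit is $b$.

For each array $X$, bit position $l$ and $b\in\{0,1\}$, introduce a variable $X_{l,b}$. It is meant to denote the set of filled cells whose content has $b$ in position $l$. For each rule introduce
$$H=W\cap\big((Y_{0,0}\cup Y_{0,1})-u\big)\cap\big((Z_{0,0}\cup Z_{0,1})-u'\big),$$
omitting the terms for cells that the rule does not read. For each wire $\omega$ of its circuits introduce variables $\omega_0,\omega_1$, with the following equations.

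- If $\omega$ is the $l$-th bit of $y$, then $\omega_b=H\cap W_{l,b}$.
- If $\omega$ is the $l$-th bit of $Y[y+u]$, then $\omega_b=H\cap(Y_{l,b}-u)$, and likewise for $Z$.
- If $\omega$ is the NAND of $\omega'$ and $\omega''$, then $\omega_0=\omega'_1\cap\omega''_1$ and $\omega_1=\omega'_0\cup\omega''_0$.

Finally, $X_{l,b}$ is the union of $\chi_1\cap(\varphi_l)_b$ over all rules that write to $X$, where $\chi$ and $\varphi_l$ stand for the output wires. These equations do not depend on $M$, and there are $\tilde O(\ell)$ of them.

Give each $X_{l,b}$ its intended meaning. Let $H$ be the set of $y\in W$ at which the cells read by the rule are filled, and let $\omega_b$ be the set of $y\in H$ at which $\omega$ has value $b$. By Proposition 4.5 this is a solution. By induction on the order in which cells are filled, and within each rule on the gates, it is included in every solution. So it is the least one.

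Take as the distinguished variable $\mathit{Rec}_{l^*,1}-(N-1)$, where $l^*$ is the position of the verdict in a record. It contains $0$ iff $P$ accepts $\sigma$. □

## 5 Hiding a Profile in a Class

### 5.1 Automata with a Threshold

We now give each automaton only a residue of the numbers in a shift system. Any $h$ of the automata will together hold enough information to check the whole computation.

**Theorem 5.1.** *Fix $2\le h\le m+1$, and let $P$ be as in Theorem 4.2. From $\sigma$ one can construct, in time $\tilde O(\ell^{1+c/h})$, deterministic automata for tree languages $K_0,\dots,K_m$ such that:*

1. *if $P$ accepts $\sigma$, some tree belongs to all of them;*
2. *if $P$ rejects $\sigma$, no tree belongs to $h$ of them.*

*Proof.* Take the shift system of Theorem 4.2, with distinguished variable $X^*$. For a modulus $M$, consider the automaton with states $(X,y)$, for $y\in\mathbb Z/M\mathbb Z$, initial state $(X^*,0)$, and the rules of Table 2. It is deterministic and has size $\tilde O(\ell M)$. Call its language $K(M)$.

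| equation | rules |
|---|---|
| $X=\{0\}$ | $(X,0)\to\mathsf e$ |
| $X=Y+u$ | $(X,y)\to\mathsf a((Y,y-u))$ |
| $X=Y\cup Z$ | $(X,y)\to\mathsf a((Y,y))$ and $(X,y)\to\mathsf b((Z,y))$ |
| $X=Y\cap Z$ | $(X,y)\to\mathsf f((Y,y),(Z,y))$ |

Table 2: The automaton of a shift system modulo $M$

The sets $\{y\mid(X,y)\text{ derives a tree}\}$ satisfy the equations. By induction on trees they are included in every solution. Hence $K(M)\ne\emptyset$ iff the system accepts modulo $M$.

Call a tree *well formed* if it can be derived from $X^*$ when the residues in Table 2 are ignored. Such a derivation is unique and does not depend on $M$. It assigns an integer to each branch, namely the sum of the constants $u$ met along it. A tree lies in $K(M)$ iff it is well formed and $M$ divides all its branch sums. So for pairwise coprime moduli $M_j$ and nonempty $J$,
$$\bigcap_{j\in J}K(M_j)=K\Big(\prod_{j\in J}M_j\Big).\tag{1}$$

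Put $Q=m!\,\lceil(8N)^{1/h}\rceil$ and $M_j=(j+1)Q+1$ for $0\le j\le m$. These numbers are pairwise coprime. Indeed, a prime dividing $M_i$ and $M_j$ with $i\ne j$ divides $(i-j)Q$, and hence $Q$, which is impossible. Let $K_j=K(M_j)$.

Whenever $|J|\ge h$, the product in (1) is at least $8N$. By Theorem 4.2 the intersection is then nonempty iff $P$ accepts $\sigma$, which gives both claims. The time bound follows from $M_j=\tilde O(\ell^{c/h})$. □

### 5.2 The Lower Bound

For a general task it may happen that every two profiles have a common answer, although some larger collection has none. So we need a function that is hard in a strong sense: a fast algorithm should be unable even to exclude one of its possible values. The usual diagonal argument (cf. Cook & Reckhow, 1973) provides this.

**Proposition 5.2.** *For all integers $\lambda\ge2$ and $c\ge3$ there is a function $g:\{0,1\}^*\to[\lambda]$, computable in time $O(\ell^c)$, such that every algorithm with values in $[\lambda]$ and running time $O(\ell^{c-1})$ agrees with $g$ on some input.*

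*Proof.* Read $\sigma$ as the code of an algorithm, including its word-length constant, followed by padding. Interpret that algorithm on input $\sigma$, and stop the interpreter after $\ell^c$ of its own steps. If a value in $[\lambda]$ has been returned, let it be $g(\sigma)$. In all other cases let $g(\sigma)=1$.

The interpreter stores each simulated word in several words of its own, and keeps the simulated memory in a balanced search tree. For a fixed algorithm the slowdown is polylogarithmic. So for an algorithm running in time $O(\ell^{c-1})$, the interpretation finishes on every sufficiently padded code of it. □

*Proof of Theorem 2.4, statement 2.* Let $h=k+1$. Assume that an algorithm $A$ solves $\mathcal R$ in time $O(n^{h-\varepsilon})$, where $0<\varepsilon\le1$. Since $\mathcal R$ is not $(k-1)$-local, there are profiles $\Delta_1,\dots,\Delta_\lambda$ with the same $(k-1)$-skeleton and no common acceptable answer. Choose an integer $c\ge h(h+2)/\varepsilon$, and take $g$ from Proposition 5.2. Given $\sigma$, we will construct a class with profile $\Delta_{g(\sigma)}$, in much less time than is allowed for computing $g(\sigma)$.

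**The class.** For each $i\in[\lambda]$, apply Theorem 5.1 to the algorithm that decides whether $g(\sigma)=i$. This gives languages $K^i_0,\dots,K^i_m$. For each $i$ and each $F\in\Delta_i$, form a *block* $\gamma=(F;K^i_0,\dots,K^i_m)$. We write $F^\gamma$ and $K^\gamma_j$ for its components.

Choose distinct words of equal length over $\{\mathsf a,\mathsf b\}$: a tag $\theta_\gamma$ for each block and a tag $\theta_j$ for each rival. Let $\theta(x)$ denote the tree $x$ with the unary chain $\theta$ placed above it, and put $z_j=\theta_j(\mathsf e)$. Define
$$S_0=\bigcup_\gamma\theta_\gamma(K_0^\gamma),\qquad U-S_j=\{z_l\mid l\in[m],\ l\ne j\}\ \cup\bigcup_{\gamma:\ j\in F^\gamma}\theta_\gamma(K_j^\gamma).\tag{2}$$
Each of these sets has a deterministic automaton, which reads the tag and then enters the appropriate given automaton. The number of blocks is constant. So we obtain a presentation of size $n=\tilde O(\ell^{1+c/h})$, within the same time bound.

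**Its profile.** For $x\in K_0^\gamma$ we have
$$El(\theta_\gamma(x))=\{j\in F^\gamma\mid x\in K_j^\gamma\}.\tag{3}$$
Consider a block arising from $i=g(\sigma)$. The set in (3) is always a subset of $F^\gamma$, and by Theorem 5.1 it equals $F^\gamma$ for some $x$. These blocks therefore contribute exactly $\Delta_{g(\sigma)}$.

Now consider a block arising from $i\ne g(\sigma)$. A tree lies in at most $h-1=k$ of its languages, and $K^\gamma_0$ is one of those containing $x$. So the set in (3) is a member of $\Delta_i$ with at most $k-1$ elements. It belongs to the common skeleton, and hence to $\Delta_{g(\sigma)}$. Thus $\Delta_{\mathcal C}=\Delta_{g(\sigma)}$.

Since this profile contains all singletons, $S_0$ is included in no rival. Each rival $S_j$ is the only language containing $z_j$. Hence the class is finitely identifiable.

**Running time.** Run $A$ on the presentation. Its answer is acceptable for $\Delta_{g(\sigma)}$. By the choice of the profiles, it is unacceptable for some $\Delta_i$, and we output the least such $i$. This procedure never outputs $g(\sigma)$. Its total running time is
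$$\tilde O\big(\ell^{(1+c/h)(h-\varepsilon)}\big)\le\tilde O\big(\ell^{\,c+h-c\varepsilon/h}\big)\le\tilde O(\ell^{\,c-2}).$$
This contradicts Proposition 5.2. □

The same argument shows that the first bound of Proposition 1.3 is optimal in $n$.

**Corollary 5.3.** *For every fixed $m\ge1$, checking finite identifiability from a presentation has exponent $2$.*

*Proof.* Suppose that time $O(n^{2-\varepsilon})$ suffices. Take $h=\lambda=2$, choose $c$ and $g$ as above, and apply Theorem 5.1 to the question whether $g(\sigma)=1$. Use (2) with the following blocks: $(\{1\};K_0,\dots,K_m)$, the block $(\emptyset;U,\dots,U)$, and $(\{j\};U,\dots,U)$ for $2\le j\le m$.

The resulting languages are distinct and nonempty. The only possible inclusion between them is $S_0\subseteq S_1$, and it holds iff $K_0\cap K_1=\emptyset$. So the check computes $g(\sigma)$ in time $\tilde O(\ell^{c-2})$. Returning the other value contradicts Proposition 5.2. □

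### 5.3 Finite Classes of Finite Sets

The automata above have cycles, which the simulation needs. For finite languages we obtain the same approximation exponents only conditionally. The Strong Exponential Time Hypothesis (SETH) says that for every $\varepsilon>0$ there is a clause width for which satisfiability with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

**Theorem 5.4** (Abboud et al. 2022). *Assume SETH. For every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum, with $\nu$ positive integers and target $T$, cannot be solved in time $O(T^{1-\varepsilon}2^{\delta\nu})$.*

**Theorem 5.5.** *Assume SETH. Then the exponents of Theorem 3.3 remain the same when all languages are finite sets of words, given by deterministic finite automata of size $n$.*

*Proof.* The upper bounds are special cases of those already proved, and the second lower bound again follows from the first. So consider the $(d,d')$-DFTT Problem, and let $k$ be its locality. By the proof of Theorem 3.3, there is a profile $\Delta$ with $\tau(\Delta)=d$ and $\tau(\Delta^{(k-1)})>d'$.

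Take a Subset Sum instance, and assume without loss of generality that its numbers are at most $T$. As in Theorem 5.1, choose pairwise coprime $M_0,\dots,M_m$ that exceed $(\nu T)^{1/(k+1)}$ by at most a constant factor. Let $K_j$ consist of the words of length $\nu$ whose $\mathsf a$-positions select a subset with sum congruent to $T$ modulo $M_j$. A solution of the instance belongs to every $K_j$. Conversely, a word in $k+1$ of these languages is a solution, because its sum differs from $T$ by at most $\nu T$.

Apply (2) to the blocks $(F;K_0,\dots,K_m)$ for $F\in\Delta$, together with a block for each $F\in\Delta^{(k-1)}$ whose languages are all $\{\mathsf a,\mathsf b\}^\nu$. This time put $z_j=\theta_j\mathsf a^\nu$, and take complements within the set of all words of that length. All languages are now finite. They have deterministic automata of size $n=O(\nu(\nu T)^{1/(k+1)})$, which keep the tag, the position and one residue.

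By (3), the profile is $\Delta$ if the instance has a solution, and $\Delta^{(k-1)}$ otherwise. The class is finitely identifiable for the same reasons as before. An algorithm running in time $O(n^{k+1-\varepsilon})$, with $0<\varepsilon\le1$, would therefore solve Subset Sum in time $\nu^{O(1)}T^{1-\varepsilon/(k+1)}$. This contradicts Theorem 5.4. □

## 6 Conclusions and Perspectives

We have measured the distance between minimal and minimal-size DFTTs for finite classes of regular tree languages, presented together with their complements. A minimal DFTT can be found in cubic time. With $m\ge2$ rivals, a deterministic teacher needs time essentially $n^{m+1}$ for a minimal-size DFTT, and just as much for a minimal one in which no two data can be exchanged for one. Each approximation ratio has its own exact exponent. For these classes, the thesis that optimal teaching is harder than learning holds without any complexity assumption.

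The exponents for approximation all come from one principle. For a task determined by the profile, the fastest method in the worst case is to examine groups of rivals of the smallest size that settles the task. No other use of the automata lowers the exponent.

Some cases remain open. The diagonal argument does not apply to randomized teachers, and for word languages our bounds depend on SETH. We also do not know whether the cubic bound for minimal DFTTs is optimal. Minimality depends on the exact eliminative powers of the chosen data, so it falls outside Theorem 2.4. Finally, a teacher with access to negative data may find shortcuts that our classes do not block, and the corresponding trade-off for complete data has yet to be determined.
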